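\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ch}{Ch}

\begin{document}

\title[Distance from a sample to Gaussian mixtures]
{How far is a sample from the closest Gaussian mixture?}
\author{Claude}
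\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_N$ be the empirical measure of $N$ points drawn from a univariate
Gaussian mixture whose parameters $(m,\sigma)$ lie in a compact convex set $S$.
We study the squared Wasserstein distance $\tau(\mu_N)$ from $\mu_N$ to the set
of \emph{all} mixtures with parameters in $S$, and Lasserre's semidefinite
relaxations of it. Our results cover every finite mixture with parameters
interior to $S$. Let $\sigma_0$ be the largest standard deviation of its
components, let $\underline\sigma>0$ be the smallest one allowed by $S$, and put
$a=1-\underline\sigma^2/\sigma_0^2$.
(i) We prove that $N\tau(\mu_N)$ converges in probability to the constant
$\sigma_0^2\log(\pi/\AGM(1,a))$, where $\AGM$ is the arithmetic-geometric mean.
Both the $\log\log N$ divergence and the random fluctuations of the classical
Wasserstein test of normality disappear.
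(ii) We prove that the first relaxation which detects that $\mu_N$ is not a
mixture has order asymptotic to $\log N/(2\arccosh(1+2/a))$. This also gives
the sharp number of sample moments that a mixture can match.
\end{abstract}

\maketitle

\section{Introduction}

One way to judge a Gaussian mixture model, without fixing the number of
components or a common variance, is to compute the distance from the data to
the whole model. Lasserre \cite{L} showed that for the Wasserstein distance
$W_2$ and a compact set $S$ of admissible parameters, this is a generalized
moment problem. He approximated its value by a convergent hierarchy of
semidefinite relaxations. If the input is a mixture, all relaxations have value
zero. If it is not, the value becomes positive at some finite step.

In applications, such as those of \cite{DLM}, the input is an empirical measure.
An empirical measure is atomic, so it is never a mixture of nondegenerate
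Gaussians. The distance is therefore positive, and the hierarchy eventually
certifies this, \emph{even when the model is correct}. To interpret the output
one has to know how large the distance is for a correct model, and at which
step the certificate appears. To our knowledge neither question has been
studied.

For a single Gaussian the first question is classical. If $\mu_N$ is the
empirical measure of $N$ points drawn from the standard normal law $\mu$, then
$NW_2(\mu_N,\mu)^2$ grows like $\log\log N$ \cite{BL,BF}, and after centering
it has a nondegenerate limit law \cite{BGU}. Both features persist when one
minimizes over the mean and the variance \cite{BCMR}. We show that both
disappear when one minimizes over mixtures.

\subsection*{Statement of the problem and contribution}

\paragraph{Statement of the problem}
Let $\cN(m,\sigma)$ be the Gaussian measure with mean $m$ and standard
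deviation $\sigma$, and let $S\subset\R\times(0,\infty)$ be compact and convex.
A probability measure $\phi\in\mathscr P(S)$ defines the mixture
$\nu_\phi=\int\cN(m,\sigma)\dd\phi$. Let $X_1,X_2,\ldots$ be independent with
law $\mu=\nu_{\phi_0}$, let $\mu_N=\frac1N\sum_{i\le N}\delta_{X_i}$, and put
\[
\tau(\mu_N)=\min_{\phi\in\mathscr P(S)}W_2(\mu_N,\nu_\phi)^2,\qquad
n_*(\mu_N)=\min\{n:\tau_n(\mu_N)>0\},
\]
where $\tau_n$ is the relaxation of order $n$ from \cite{L}, recalled in
Section \ref{prelim}. We wish to find the behavior of these two quantities as
$N\to\infty$. The answer involves only
\begin{equation}\label{def-a}
\sigma_0=\max_{\supp\phi_0}\sigma,\qquad
\underline\sigma=\min_S\sigma,\qquad
a=1-\underline\sigma^2/\sigma_0^2 .
\end{equation}

\paragraph{Contribution}
We assume that $\phi_0$ gives positive mass to the interior points of $S$ with
$\sigma=\sigma_0$. This holds for all finite mixtures, and all location
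mixtures, with parameters interior to $S$.

I. We prove that, in probability,
\begin{equation}\label{intro-1}
N\,\tau(\mu_N)\longrightarrow\sigma_0^2\,\log\frac{\pi}{\AGM(1,a)} .
\end{equation}
The limit does not depend on the number of components, on their weights or
means, or on the shape of $S$. It follows that a closest mixture is much closer
to the sample than to $\mu$. As an estimator of $\mu$ in $W_2$, it is to first
order no better than the sample itself.

II. We prove that, in probability,
\begin{equation}\label{intro-2}
\frac{n_*(\mu_N)}{\log N}\longrightarrow\frac1{2\arccosh(1+2/a)} .
\end{equation}
Below this threshold a true mixture matches the first $2n$ sample moments
exactly. Above it, an explicit sum-of-squares certificate shows that no
pseudo-moment sequence does.

III. The proof of \eqref{intro-1} decomposes the sampling noise into wave
packets. They are indexed by $\alpha\in\C$, whose real and imaginary parts are
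a rescaled position and frequency. The noise fills the strip
$|\re\alpha|<1/\sqrt2$, with transport cost $1/(\pi|\alpha|^2)$ per unit area.
Mixtures can reproduce the packets inside the quartic curve
\[
|\alpha|\,|\bar\alpha+a\alpha|=\tfrac2\pi\AGM(1,a),
\]
and they cannot reproduce those outside. The limit in \eqref{intro-1} is the
cost of the rest of the strip.

The work closest to ours is that of del Barrio, Cuesta-Albertos, Matr\'an and
Rodr\'iguez-Rodr\'iguez \cite{BCMR}, where the model has two parameters. Zhang
and Chen \cite{ZC} prove consistency of the Wasserstein projection onto
location-scale mixtures with a fixed number of components. In both cases the
model is finite-dimensional. Here the part of the noise that the model absorbs
grows with $N$, and it is determined by the positivity of the mixing measure.
Solvability of the sample moment equations is a central issue in
\cite{Lindsay,WY}, and a complexity of order $\log N$ is familiar from maximum
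likelihood for location mixtures \cite{PW}. We know of no earlier sharp
threshold such as \eqref{intro-2}.

Several of our tools come from elsewhere. Moving a mixing measure along a
stopped Brownian motion is the mechanism behind the identifiability theory of
Nguyen and Nguyen \cite{NN}. The wave packets and the associated localization
operators are those of \cite{Bargmann,Daubechies}. The use of a condenser
potential to count the degrees of freedom of analytic functions comes from the
theory of widths; see \cite{FM}.

\section{Notation, definitions and preliminary results}\label{prelim}

\subsection{Notation and definitions}

\begin{ass}\label{ass}
The set $S\subset\R\times(0,\infty)$ is compact and convex, and
$\mu=\nu_{\phi_0}$ with $\phi_0\in\mathscr P(S)$ and
$\phi_0(\{\sigma=\sigma_0\}\cap\operatorname{int}S)>0$.
\end{ass}

In particular $0<a<1$. We write $L=\log N$ and $t_+=\max(t,0)$. The letters
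$c,K$ denote positive constants that do not depend on $N$ and may change from
line to line. Bounds involving $N^{-c}$ or $N^{o(1)}$ hold for large $N$,
uniformly in the remaining variables. ``With high probability'' means with
probability tending to one, and $o_P(1)$ denotes convergence to zero in
probability.

The open unit disc is $\D$, and $\mathrm d^2\alpha$ is area measure on $\C$.
The standard Gaussian measure and its density are both denoted by $\gamma$, and
$H_k$ are its monic orthogonal (Hermite) polynomials. We write
$\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$. The symbols $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to $L^2(\R,\mathrm dx)$. Finally, $f$ is the
density of $\mu$, and $F,F_N$ are the distribution functions of $\mu,\mu_N$.

\paragraph{The relaxations}
Whenever $\tau_n$ appears we assume, as in \cite{L}, that
$S=\{v_1\ge0,\ldots,v_s\ge0\}$ for polynomials $v_j$, one of which defines a
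disc. Put $v_0=1$, and let the polynomial $p_k(m,\sigma)$ be the $k$th moment
of $\cN(m,\sigma)$. For $2n\ge\max_j\deg v_j$, the value $\tau_n(\mu_N)$ is the
minimum of $\lambda((x-y)^2)$ over linear functionals $\lambda$ on
$\R[x,y]_{2n}$ and $\phi$ on $\R[m,\sigma]_{2n}$ such that
\begin{equation}\label{relax}
\lambda(x^k)=\int x^k\dd\mu_N,\quad \lambda(y^k)=\phi(p_k),\quad
\lambda(q^2)\ge0,\quad \phi(v_jq^2)\ge0
\end{equation}
whenever the arguments have degree at most $2n$. The minimum is attained, and
$\tau_n\uparrow\tau$ \cite[Theorem 3.5]{L}.

\paragraph{Normalization}
Under an affine change of variable, $\tau$ and $\tau_n$ are multiplied by the
square of the scale factor. In all lemmas and proofs we may therefore assume
that $\sigma_0=1$, that $(0,1)$ is interior to $S$, and that $(0,1)$ is in the
support of the restriction of $\phi_0$ to $\{\sigma=1\}$. We use the
coordinates $(m,z)$ on $S$, where
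\[
z=\sigma^2-1 .
\]
Thus $z\ge-a$ on $S$ and $z\le0$ on $\supp\phi_0$.

\paragraph{Two classical inequalities}
We use the following facts; see \cite{Ransford}. The \emph{two-constants
theorem} says that a holomorphic function bounded by $1$ on a disc, and by
$\delta\le1$ on a segment in it, is bounded by $\delta^{\omega(z)}$ at $z$.
Here $\omega$ is the harmonic measure of the segment. The
\emph{Bernstein--Walsh inequality} says that a polynomial of degree at most $n$
which is bounded by $1$ on a segment is bounded by $e^{n\Gamma(z)}$ at
$z\in\C$. Here $\Gamma$ is the Green function of the complement of the segment,
with pole at infinity.

\subsection{Some intermediate results}

\begin{lemma}\label{tails}
Let $w=\sqrt{f/\gamma}$. Then $\log w$ is Lipschitz. Consequently
$f'/f=-x+O(1)$, $F(1-F)\asymp f/(1+|x|)$, and $F(1-F)\sim f/|x|$ as
$|x|\to\infty$.
\end{lemma}

\begin{proof}
We have $w^2=\int\sigma^{-1}\exp((2mx-m^2)/2\sigma^2-sx^2/2)\dd\phi_0$, where
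$s=\sigma^{-2}-1\ge0$. Let $|m|/\sigma^2\le M$ on $S$. The mass on $\{s=0\}$
gives $w^2\ge ce^{-M|x|}$. Differentiation multiplies the integrand by
$m/\sigma^2-sx$. The set $\{s|x|\le6M\}$ then contributes $O(w^2)$, and its
complement contributes $O((1+|x|)e^{-2M|x|})=O(w^2)$. The statements on $F$
follow by l'H\^opital's rule.
\end{proof}

Next we replace $\phi_0$ by a mixing measure that can be perturbed with either
sign.

\begin{lemma}\label{spread}
There is $\rho\in\mathscr P(S)$ with $\nu_\rho=\mu$ and the following property.
For each $z_0\in(-a,0)$ there is $m_0$ such that $\rho$ dominates a positive
multiple of Lebesgue measure near $(m_0,z_0)$.
\end{lemma}

\begin{proof}
Draw $(m,z)$ from $\phi_0$ and run $(m+Z_t,z-t)$, where $Z$ is a Brownian
motion. Stop when the process is outside $\operatorname{int}S$, or at an
independent exponential time if that comes first. Let $\rho$ be the law of the
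stopped point. The variable $m+Z_{1+z}$ has law $\mu$, and by the strong Markov
property it also has law $\nu_\rho$.

In the $(m,\sigma)$-plane, join $(0,1)$ to a lowest point of $S$ by a segment.
By convexity, all of it except its lower end is interior to $S$. Let
$(m_0,z_0)$ be its point of level $z_0$. A Brownian bridge that starts at level
$z=0$ near $m=0$ and ends near $(m_0,z_0)$ stays in a thin tube around this
path with probability bounded below. The Gaussian transition density and the
exponential density are also bounded below there. This gives the lower bound on
$\rho$.
\end{proof}

For a function $g$ on $\R$ and a function $u$ of $(m,z)$, write
\[
u_g(m,z)=\int g\dd\cN(m,\sqrt{1+z}),\qquad [u]=|u|+|\partial_mu|,\qquad
\|u\|_\rho=\int|u|\dd\rho .
\]
Thus $\int g\dd\nu_\phi=\int u_g\dd\phi$. We call
$(u_g(0,\cdot),\partial_mu_g(0,\cdot))$ the \emph{Cauchy data} of $g$.

\begin{lemma}\label{heat}
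(i) If $g\in L^2(\gamma)$, then $u=u_g$ extends holomorphically to
$\C\times\D$, solves $\partial_zu=\frac12\partial_m^2u$, and satisfies
$[u]\le K\|g\|_\gamma$ on each compact set.

(ii) If $m,\beta\in\C$ and $|z|+r<1$, then
\begin{equation}\label{side}
|u(m+\beta,z)|\le(1+|\beta|)\Big(1+\frac{|\beta|^2}r\Big)
\max_{|y|=r}\;e^{\frac12(\re\beta^2/y)_+}\,[u](m,z+y).
\end{equation}
In particular, for $m,m'$ in a bounded set,
\begin{equation}\label{side2}
[u](m',z)\le K_r\max_{|y|=r}\,[u](m,z+y).
\end{equation}
If $g$ is a polynomial, the condition $|z|+r<1$ is not needed.

(iii) Let $P_0,P_1$ be holomorphic and bounded by $1$ on $|z|\le1+\delta$,
where $0<\delta\le1$. They are the Cauchy data of a function
$g=\cH[P_0,P_1]\in L^2(\gamma)$, linear in $(P_0,P_1)$, with
$|g|+|g'|+|g''|\le K\delta^{-3}e^{x^2/4}$.
\end{lemma}

\begin{proof}
(i) For $|z|<1$ we have $\re\frac1{1+z}>\frac12$. Hence the Gaussian density
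divided by $\gamma$ is a holomorphic $L^2(\gamma)$-valued function of $(m,z)$.

(ii) By Taylor's formula and the heat equation,
\begin{equation}\label{taylor}
u(m+\beta,z)=\sum_{j\ge0}\frac{(2\beta^2)^j}{(2j)!}\,\partial_z^ju(m,z)
+\beta\sum_{j\ge0}\frac{(2\beta^2)^j}{(2j+1)!}\,\partial_z^j\partial_mu(m,z).
\end{equation}
By Cauchy's formula this is the mean over $|y|=r$ of
$(A_0(s)u+\beta A_1(s)\partial_mu)(m,z+y)$, where $s=\beta^2/(2y)$ and
\[
A_1(s)=\sum_j\frac{4^jj!\,s^j}{(2j+1)!}=\int_0^1e^{s(1-t^2)}\dd t,\qquad
A_0(s)=\sum_j\frac{4^jj!\,s^j}{(2j)!}=1+2sA_1(s).
\]
This gives \eqref{side}. Cauchy's estimate in $\beta$ then gives \eqref{side2}.

(iii) The Cauchy data of $H_{2j}/(2j-1)!!$ and $H_{2j+1}/(2j+1)!!$ are
$(z^j,0)$ and $(0,z^j)$. Their norms in $L^2(\gamma)$ are of order
$(1+j)^{1/4}$ and $(1+j)^{-1/4}$. Sum them against the Taylor coefficients of
$P_0,P_1$, which are at most $(1+\delta)^{-j}$ in modulus. The bound follows
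from $H_k'=kH_{k-1}$ and Cram\'er's inequality
$|H_k(x)|\le2\sqrt{k!}\,e^{x^2/4}$.
\end{proof}

So the relevant domain is the disc $\D$, slit along the interval $[-a,0]$ on
which $\rho$ lives. For $|z|<1/a$ define
\[
A=\frac2\pi\AGM(1,a),\qquad
\Psi(z)=\int_0^z\frac{A\dd y}{\sqrt{y(y+a)(1+ay)}},\qquad V=1-\re\Psi ,
\]
where the root is holomorphic off the slit and positive for $y>0$. Put
\[
\kappa(\theta)=\frac A{|1+ae^{i\theta}|},\qquad
\Omega=\{te^{i\theta}:t^2<\kappa(2\theta)\},\qquad
\Pi_b=\{\alpha:|\re\alpha|<b\}.
\]

\begin{lemma}\label{slit}
(i) On $\D$, the function $V$ is the harmonic measure of $[-a,0]$, and
$V(re^{i\theta})=(1-r)(\kappa(\theta)+o(1))$ uniformly as $r\to1$.

(ii) There are $\delta_0>0$ and $\ell=L/2+O(1)$ such that
$B=2e^{-\ell}\cosh(\ell\Psi)$ is holomorphic on $|z|\le1+\delta_0$. There
$|B|\le KN^{-V/2}$, and $|B|\ge cN^{-V/2}$ on each compact set that misses the
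slit.

(iii) We have $|\re\alpha|\le1/\sqrt\pi$ on $\overline\Omega$, and
\begin{equation}\label{area}
\frac1\pi\int_{\Pi_{1/\sqrt2}\setminus\Omega}\frac{\mathrm d^2\alpha}{|\alpha|^2}
=\log\frac\pi{\AGM(1,a)} .
\end{equation}

(iv) Let $\cK\subset\C$ be compact. For every $r<1$ close enough to $1$, all
$\alpha\in\cK$ and all $|y|=r$,
\begin{align}
(\re\alpha^2/y)_+-|\alpha|^2-V(y)&<0&&\text{if }\cK\subset\Omega,\label{in}\\
\re(\alpha^2y)-|\alpha|^2+V(y)&<0&&\text{if }\cK\cap\overline\Omega=\emptyset.
\label{out}
\end{align}
\end{lemma}

\begin{proof}
(i) The differential $\mathrm d\Psi$ is imaginary along the slit, and it equals
$i\kappa(\theta)\dd\theta$ on the unit circle. So $V$ is single-valued, equals
$1$ on the slit, and is constant on the circle with radial derivative
$-\kappa$. The symmetry $y\mapsto1/y$, the substitution $y=s^2/a$ and Gauss's
formula for the $\AGM$ give
\[
\Psi(1)=A\int_0^\infty\frac{\mathrm ds}{\sqrt{(s^2+1)(s^2+a^2)}}
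=\frac{A\pi}{2\AGM(1,a)}=1 .
\]
Hence $V=0$ on the circle.

(ii) Choose $\ell$ so that the period of $\ell\Psi$ around the slit lies in
$2\pi i\mathbb Z$. Then $B$ is single-valued. The values of $\Psi$ on the two
sides of the slit are opposite, so $B$ extends across it. The bounds follow
from $B=e^{\ell(\Psi-1)}(1+e^{-2\ell\Psi})$, since $\re\Psi>0$ off the slit.

(iii) We have $|1+ae^{2i\theta}|\ge(1+a)|\cos\theta|$ and $A\le(1+a)/\pi$. Thus
$\kappa(2\theta)\cos^2\theta\le1/\pi$. In polar coordinates the left side of
\eqref{area} is
\[
\frac1{2\pi}\int_0^{2\pi}\log\frac{|1+ae^{2i\theta}|}{2A\cos^2\theta}\dd\theta
=\log\frac2A .
\]

(iv) Write $\alpha=|\alpha|e^{i\theta}$ and $y=re^{i\varphi}$, and fix a small
$\delta>0$. If $\varphi$ is within $\delta$ of $2\theta$, the left side of
\eqref{in} is at most $(1-r)(|\alpha|^2-\kappa(\varphi)+o(1))<0$. Otherwise it
is at most $-V(y)$ once $r>\cos\delta$. If $\varphi$ is within $\delta$ of
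$-2\theta$, the left side of \eqref{out} is at most
$(1-r)(\kappa(\varphi)-|\alpha|^2+o(1))<0$, as $\kappa$ is even. Otherwise it
is at most $-|\alpha|^2(1-\cos\delta)+O(1-r)<0$.
\end{proof}

\section{Main results}

\subsection{The distance from the sample to the mixtures}

\begin{thm}\label{th-dist}
Let Assumption \ref{ass} hold, and let $\sigma_0$ and $a$ be as in
\eqref{def-a}. Then
\[
N\,\tau(\mu_N)\longrightarrow\sigma_0^2\,\log\frac\pi{\AGM(1,a)}
\qquad\text{in probability.}
\]
\end{thm}

The proof is given in Sections \ref{sec-noise}--\ref{sec-lower}.

\begin{remark}
The limit decreases to $\sigma_0^2\log\pi$ as $\underline\sigma\downarrow0$.
So a fixed compact set $S$ cannot bring it below this value, however narrow the
components it allows.
\end{remark}

\begin{coro}\label{cor}
(i) Under Assumption \ref{ass}, let $\hat\nu_N$ be any mixture closest to
$\mu_N$. Then $NW_2(\hat\nu_N,\mu)^2/\log\log N$ and
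$NW_2(\mu_N,\mu)^2/\log\log N$ both converge to $\sigma_0^2$ in probability.

(ii) If instead $\phi_0$ is supported on $\{\sigma=\underline\sigma\}$, then
$N\tau(\mu_N)\to\infty$ in probability.
\end{coro}

\begin{proof}
(i) The statement for $\mu_N$ is \eqref{loglog} below. The statement for
$\hat\nu_N$ follows by the triangle inequality and Theorem \ref{th-dist}.

(ii) Enlarging $S$ can only decrease $\tau$. Apply Theorem \ref{th-dist} to
rectangles that contain $S$ in their interior and whose lower side tends to
$\underline\sigma$. Then $a\to0$ and $\AGM(1,a)\to0$.
\end{proof}

\subsection{The step at which the hierarchy rejects the sample}

\begin{thm}\label{th-step}
Let Assumption \ref{ass} hold, put $t_*=1/(2\arccosh(1+2/a))$, and fix $t>0$.
Let $n=\lfloor t\log N\rfloor$.

(i) If $t<t_*$, then with high probability some $\nu_\phi$ with
$\phi\in\mathscr P(S)$ has the same moments as $\mu_N$ up to degree $2n$, and
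$\tau_n(\mu_N)=0$.

(ii) If $t>t_*$, then with high probability $\tau_n(\mu_N)>0$, and there is no
such mixture.

In particular $n_*(\mu_N)/\log N\to t_*$ in probability.
\end{thm}

The proof is given in Section \ref{sec-step}. Note that $t_*$ does not depend
on the polynomials used to describe $S$.

\begin{ex}
In \cite[Example 1]{L} one has $S=[.07,1]\times[.02,1]$ and
$\mu=r\,\cN(.1,.2)+(1-r)\,\cN(.5,.5)$. Here $\sigma_0=.5$ and $a=.9984$. For
every $r\in(0,1)$, the limit of $N\tau(\mu_N)$ is about $0.286$, and
$t_*\approx0.283$. If $\mu=\cN(0,1)$ and $S=[-M,M]\times[1/\sqrt2,2]$, the two
constants are about $1.462$ and $0.218$, for every $M>0$. These are limiting
values, and we make no claim about their accuracy for moderate $N$.
\end{ex}

\section{Conclusion}

For a correctly specified model, the squared distance from a sample to the
Gaussian mixtures is asymptotically a known constant divided by $N$. The
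hierarchy first sees this distance at a known multiple of $\log N$. A positive
value of $\tau_n(\mu_N)$ beyond that step is therefore not, by itself, evidence
against the model. We have not treated the fluctuations around these limits,
mixing measures with no mass at their top variance, or the multivariate case.

\section{Appendix}

\subsection{The empirical process in phase space}\label{sec-noise}

For $\beta\in\C$ let
\[
g_\beta(x)=e^{\beta x-\beta^2/2-|\beta|^2/2}
=e^{-|\beta|^2/2}\sum_k\frac{\beta^kH_k(x)}{k!},\qquad
e_\beta=g_\beta\sqrt\gamma .
\]
Direct computation gives $|e_\beta(x)|^2=\gamma(x-2\re\beta)$ and
\begin{equation}\label{packets}
\int g\,g_\beta\dd\gamma=e^{-|\beta|^2/2}u_g(\beta,0),\qquad
u_{g_\beta}(m,z)=e^{\beta m+(\beta^2z-|\beta|^2)/2}.
\end{equation}
The Hermite expansion shows that
$\psi=\frac1\pi\int\langle\psi,e_\beta\rangle e_\beta\dd^2\beta$ for every
$\psi\in L^2(\R)$.

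A \emph{symbol} is a function $\chi\in C_c^\infty(\C)$ with $0\le\chi\le1$ and
$\chi(\bar\alpha)=\chi(\alpha)$. It defines the operator
\[
T\psi=\frac1\pi\int\chi(\beta/\sqrt L)\,\langle\psi,e_\beta\rangle\,
e_\beta\dd^2\beta ,\qquad 0\le T\le1 .
\]
Let $\check\chi(p,s)=\frac1{2\pi}\int\chi(p+i\omega)e^{i\omega s}\dd\omega$,
a real Schwartz function. At $x=2p\sqrt L$ and $y=x+s/\sqrt L$, the kernel of
$T$ satisfies
\begin{equation}\label{kernel}
\begin{aligned}
L^{-1/2}T(x,y)&=e^{-(x-y)^2/8}\int
\check\chi\Big(p+\frac s{4L}+\frac\xi{2\sqrt L},s\Big)\gamma(\xi)\dd\xi\\
&=\check\chi(p,s)+O\big(L^{-1/2}(1+|s|)^{-3}\big).
\end{aligned}
\end{equation}
By Lemma \ref{tails}, $|w(x)/w(y)-1|\le K|x-y|e^{K|x-y|}$. The first line of
\eqref{kernel} and Schur's test therefore give, in operator norm,
\begin{equation}\label{commute}
\|wTw^{-1}-T\|+\|w^{-1}Tw-T\|=O(L^{-1/2}).
\end{equation}

Fix $b$ with $1/\sqrt\pi<b<1/\sqrt2$, and put
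\[
I=[-2b\sqrt L,2b\sqrt L],\qquad
\zeta=\sqrt N\,\frac{F_N-F}{\sqrt f}\,\one_I .
\]
If $\beta/\sqrt L$ stays in a compact subset of $\Pi_b$, then
\begin{equation}\label{offI}
|g_\beta|\le e^{x^2/4}\ \text{ on }\R,\qquad
|g_\beta|\le N^{-c}e^{(1/4-c)x^2}\ \text{ off }I .
\end{equation}

\begin{lemma}\label{noise}
In probability, $\|\zeta\|^2/\log L\to1$, and for every symbol $\chi$,
\[
\chi(0)\|\zeta\|^2-\langle T\zeta,\zeta\rangle\longrightarrow
\frac1\pi\int_{\Pi_b}\frac{\chi(0)-\chi(\alpha)}{|\alpha|^2}\dd^2\alpha .
\]
\end{lemma}

\begin{proof}
The covariance of $\zeta$ is the restriction $C_I$ to $I^2$ of the symmetric
kernel given by $C(x,y)=F(x)(1-F(y))/\sqrt{f(x)f(y)}$ for $x\le y$. By Lemma
\ref{tails}, off the diagonal,
\[
C(x,y)\le\frac{Ke^{-c(|x|+|y|)|x-y|}}{1+|x|+|y|},\qquad
|\nabla\log C|\le K(1+|x|+|y|).
\]
So $C$ is Lipschitz and square integrable. The same lemma gives
$\E\|\zeta\|^2=\int_IC(x,x)\dd x\sim\log L$ and, for $p\ne0$,
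\begin{equation}\label{OU}
\sqrt L\;C\Big(2p\sqrt L,\,2p\sqrt L+\frac s{\sqrt L}\Big)\longrightarrow
\frac{e^{-|ps|}}{2|p|}=\frac1{2\pi}\int\frac{e^{i\omega s}}{p^2+\omega^2}\dd\omega .
\end{equation}

\emph{The mean.} The quadratic form has mean $\int_I\Delta$, where
\[
\Delta(x)=\chi(0)C(x,x)-\int_IT(x,y)C(x,y)\dd y .
\]
By \eqref{kernel}, replacing $C(x,y)$ by $C(x,x)$ changes $\Delta$ by
$O(L^{-1/2})$. Also $\chi(0)-\int_IT(x,y)\dd y=O((1+|x|)/\sqrt L)$ on $I$.
Indeed this integral is $\chi(x/(2\sqrt L))+O(L^{-1/2})$ for $|x|\le b\sqrt L$,
and it is bounded elsewhere. Hence $\sqrt L\,\Delta$ is bounded on $I$. By
\eqref{kernel} and \eqref{OU}, for $0<|p|<b$,
\[
\sqrt L\,\Delta(2p\sqrt L)\longrightarrow
\frac1{2\pi}\int\frac{\chi(0)-\chi(p+i\omega)}{p^2+\omega^2}\dd\omega .
\]
Dominated convergence shows that the mean has the stated limit.

\emph{The variance.} Write $\zeta=N^{-1/2}\sum_i\xi_i$, where
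$\xi_i=(\one_{[X_i,\infty)}-F)f^{-1/2}\one_I$. For a real symmetric operator
$U$ of norm at most $1$, separating the terms $i\ne j$ and $i=j$ gives
\[
\operatorname{Var}\langle U\zeta,\zeta\rangle\le
2\|UC_I\|_{\mathrm{HS}}^2+N^{-1}\E\|\xi_1\|^4 .
\]
The last term tends to zero, because
$\|\xi_1\|^2\le\int_I1/f=N^{2b^2+o(1)}$ and $\E\|\xi_1\|^2\sim\log L$. Taking
$U=1$ proves the first assertion. The operator $U=\chi(0)-T$ tends strongly to
zero, because $\chi(0)-\chi(\beta/\sqrt L)\to0$ boundedly. Since $C_I\to C$ in
Hilbert--Schmidt norm, $\|UC_I\|_{\mathrm{HS}}\to0$. This proves the second
assertion.
\end{proof}

\begin{lemma}\label{linear}
Fix $c_0>0$. With high probability, every probability measure $\nu$ with
$|\mathrm d\nu/\mathrm d\mu-1|\le N^{-c_0}$ and distribution function $G$
satisfies
\[
W_2(\mu_N,\nu)^2=(1+o(1))\int_I\frac{(F_N-G)^2}f
+O\Big(\int_{\R\setminus I}\frac{(F_N-G)^2}f\Big),
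\]
where the implied constant depends only on $\mu$. Moreover
$N\int_{\R\setminus I}(F_N-F)^2/f=Y_N+o_P(1)$, where $Y_N\ge0$ and
$\E Y_N\to2\log\frac1{2b^2}$.
\end{lemma}

\begin{proof}
Let $J=G'\circ G^{-1}$. The formula $W_2^2=\int_0^1(F_N^{-1}-G^{-1})^2$ and
Fubini's theorem give
\[
W_2(\mu_N,\nu)^2=2\int_\R\int_{G(x)}^{F_N(x)}(G^{-1}(s)-x)\dd s\dd x
=2\int_\R\int_{G(x)}^{F_N(x)}\frac{F_N(x)-s}{J(s)}\dd s\dd x .
\]
On $I$ we have $NF(1-F)\ge N^c$. Apply Doob's inequality to the martingale
$(1-F_N)/(1-F)$ and to the reverse martingale $F_N/F$. With high probability,
$|F_N-F|\le N^{-c}F(1-F)$ on $I$. The derivative of $\log(F/(1-F))$ is bounded
below. So for $x\in I$ and $s$ between $G(x)$ and $F_N(x)$ we get
$|G^{-1}(s)-x|\le N^{-c}$, and hence $J(s)=(1+o(1))f(x)$. This gives the first
term.

Now let $x>2b\sqrt L$, $t_0=1-G(x)$ and $t=1-F_N(x)$. With high probability
$t\le\frac12$ for all such $x$. By Lemma \ref{tails},
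$J(1-s)\asymp s\sqrt{\log(1/s)}$ for $s\le\frac12$. If $t\ge t_0/2$, then
$J\ge cf(x)$ on the range of integration. If $t<t_0/2$, the inner integral is
at most $\int_0^{t_0}s\dd s/J(1-s)\le Kt_0^2/f(x)$. In both cases it is at most
$K(t-t_0)^2/f(x)$. The left tail is symmetric.

Let $Y_N$ be the part of $N\int_{\R\setminus I}(F_N-F)^2/f$ that comes from
$|x|\le\sqrt L/b$. Its mean has the stated limit because $C(x,x)\sim1/|x|$.
Since $N\mu(|x|>\sqrt L/b)\to0$, with high probability no sample point lies
beyond $\sqrt L/b$ in modulus. The remaining part is then
$O(N\mu(|x|>\sqrt L/b))$.
\end{proof}

Taking $\nu=\mu$ and using Lemma \ref{noise}, we obtain
\begin{equation}\label{loglog}
NW_2(\mu_N,\mu)^2/\log L\longrightarrow1\quad\text{in probability.}
\end{equation}
In the next two subsections we work on the event where $\|\zeta\|\le L$,
$W_2(\mu_N,\mu)\le L/(2\sqrt N)$, and Lemma \ref{linear} applies. It has high
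probability, and on it $\|w^{\pm1}\zeta\|\le N^{o(1)}$.

\subsection{Proof of Theorem \ref{th-dist}: the upper bound}\label{sec-upper}

The following lemma says, in dual form, that mixtures can reproduce the packets
in $\Omega$.

\begin{lemma}\label{inside}
Let $\cK\subset\Omega$ be compact. For all $\beta\in\sqrt L\,\cK$ and all real
polynomials $g$,
\[
\Big|\int g'g_\beta\dd\gamma\Big|\le
N^{-c}\big(\|g'\|_\gamma+\sqrt N\,\|u_g\|_\rho\big).
\]
\end{lemma}

\begin{proof}
We may assume that $\|g'\|_\gamma\le1$ and $\|u_g\|_\rho\le N^{-1/2}$. Put
$u=u_{g'}=\partial_mu_g$. By Lemma \ref{heat}(i), $[u]=O(1)$ on compact subsets
of $\C\times\D$.

Fix $\eps>0$, and let $(m_0,z_0)$ be as in Lemma \ref{spread}. The derivatives
of a solution of the heat equation are locally bounded by its $L^1$ norm on a
neighborhood. Hence $[u](m_0,z)=O(N^{-1/2})$ for real $z$ near $z_0$. By the
two-constants theorem, $[u](m_0,z)=O(N^{-1/2+\eps})$ on a complex neighborhood
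of $z_0$. By \eqref{side2}, the same bound holds for $[u](0,z)$ near $z_0$. By
compactness it holds on $[-a+\delta,-\delta]$, for each $\delta>0$.

Fix $r\in(a,1)$ for which \eqref{in} holds. As $\delta\downarrow0$, the
harmonic measure of $[-a+\delta,-\delta]$ in $\{|z|<1-\delta\}$ increases to
$V$, uniformly on $|z|=r$. For small $\delta$, the two-constants theorem gives
\[
[u](0,y)\le KN^{-V(y)/2+2\eps},\qquad|y|=r .
\]
Write $\beta=\sqrt L\,\alpha$. By \eqref{packets} and \eqref{side},
\[
\Big|\int g'g_\beta\dd\gamma\Big|\le N^{3\eps}\max_{|y|=r}
N^{\frac12\left((\re\alpha^2/y)_+-|\alpha|^2-V(y)\right)} .
\]
By \eqref{in}, this is at most $N^{-c}$ if $\eps$ is small.
\end{proof}

Let $\chi$ be a symbol supported in $\Omega$ and equal to $1$ near $0$. Put
$\psi=T(w\zeta)$. By Lemma \ref{inside}, every real polynomial $g$ satisfies
\[
\Big|\int g'\psi\sqrt\gamma\dd x\Big|\le
N^{-c}\big(\|g'\sqrt\gamma\|+\sqrt N\|u_g\|_\rho\big).
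\]
By the Hahn--Banach theorem in $L^2(\R)\oplus L^1(\rho)$, there are real
functions $\psi_1$ on $\R$ and $h$ on $S$, with $\|\psi_1\|\le N^{-c}$ and
$|h|\le N^{-c}$, such that
\[
\int g'(\psi-\psi_1)\sqrt\gamma\dd x=-\sqrt N\int u_g\,h\dd\rho
\qquad\text{for all polynomials }g .
\]
Taking $g=1$ shows that $\phi=(1+h)\rho$ belongs to $\mathscr P(S)$. Moreover
$|\mathrm d\nu_\phi/\mathrm d\mu-1|\le N^{-c}$. If $G$ is the distribution
function of $\nu_\phi$, the right side above equals $\sqrt N\int g'(G-F)\dd x$.
We have $(G-F)/\sqrt\gamma\in L^2(\R)$, and the Hermite functions are complete.
Therefore
\[
\sqrt N\,(G-F)/\sqrt f=w^{-1}(\psi-\psi_1).
\]

On $|x|\le2\sqrt L$, the function $w^{-1}\psi_1$ has norm $o(1)$. Off $I$, the
function $w^{-1}\psi$ has norm $o(1)$ by \eqref{offI}. On $|x|>2\sqrt L$, the
left side has norm $o(1)$ because $|G-F|\le Kf$. Thus
$N\int_{\R\setminus I}(G-F)^2/f=o(1)$, and by \eqref{commute},
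\[
\Big(N\int_I\frac{(F_N-G)^2}f\Big)^{1/2}\le\|\zeta-w^{-1}Tw\zeta\|+o(1)
=\|\zeta-T\zeta\|+o_P(1).
\]
Since $0\le T\le1$, we have
$\|\zeta-T\zeta\|^2\le\|\zeta\|^2-\langle T\zeta,\zeta\rangle$. Lemmas
\ref{noise} and \ref{linear} now give
\[
N\tau(\mu_N)\le\frac1\pi\int_{\Pi_b}\frac{1-\chi(\alpha)}{|\alpha|^2}\dd^2\alpha
+KY_N+o_P(1),
\]
with $K$ independent of $b$ and $\chi$. Let $\chi\uparrow\one_\Omega$ and
$b\uparrow1/\sqrt2$, and apply Markov's inequality to $Y_N$. By \eqref{area},
this proves the upper bound.

\subsection{Proof of Theorem \ref{th-dist}: the lower bound}\label{sec-lower}

Call $\phi\in\mathscr P(S)$ \emph{admissible} if
$W_2(\nu_\phi,\mu)\le L/\sqrt N$. The measure $\phi_0$ is admissible. On our
event, so is the mixing measure of a closest mixture $\hat\nu_N$. Taylor's
formula along an optimal coupling gives, for $g\in C_c^2(\R)$,
\begin{equation}\label{W}
\Big|\int g\dd(\nu'-\nu)\Big|\le\|g'\|_{L^2(\nu)}W_2(\nu,\nu')
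+\tfrac12\|g''\|_\infty W_2(\nu,\nu')^2 .
\end{equation}

Let $\eta:\R\to[0,1]$ be a smooth cutoff, equal to $1$ for $|x|\le\sqrt{2L}$
and to $0$ for $|x|\ge\sqrt{2L}+1$, with $|\eta'|+|\eta''|\le K$. Put
\[
\cE(z)=N^{\frac12-\frac1{1+z}} .
\]
If $|g|\le e^{x^2/4}$ and $r<1$ is fixed, direct integration gives, on $S$,
\begin{equation}\label{trunc}
|u_{\eta g}|\le N^{o(1)}\max(1,\cE(z)),\qquad
|u_{(1-\eta)g}|\le N^{o(1)}\cE(z)\ \text{ if }z\le r .
\end{equation}
Note also that $\cE(z)\ge N^{-\eps}$ for $z\ge1-\eps$, when $0<\eps<1$.

An admissible mixture may use variances larger than those of $\mu$. The next
lemma limits their weight. It relies on the positivity of $\phi$.

\begin{lemma}\label{mass}
Fix $r<1$. Uniformly over admissible $\phi$,
\[
\int\cE(z)\dd\phi\le N^{-1/2+o(1)},\qquad
\int_{\{z\le r\}}N^{-V(z)/2}\dd\phi\le N^{-1/2+o(1)} .
\]
\end{lemma}

\begin{proof}
The function $h=(|x|-\sqrt{2L})_+$ is $1$-Lipschitz, so
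$\|h\|_{L^2(\nu_\phi)}\le\|h\|_{L^2(\mu)}+L/\sqrt N\le N^{-1/2+o(1)}$. On $S$
we have $u_{h^2}\ge N^{-1/(1+z)-o(1)}$. This proves the first bound.

For the second, let $g=\cH[B,0]$, with $B$ from Lemma \ref{slit}. Since
$|B|\le K$ on $|z|\le1+1/L$, we have $|g|+|g'|+|g''|\le KL^3e^{x^2/4}$. Fix a
small $\eps<1-r$. By \eqref{side2} with arbitrarily small radius, and the
continuity of $V$,
\begin{equation}\label{ug}
|u_g|\le N^{-V(z)/2+o(1)}\quad\text{on }S\cap\{z\le1-\eps\}.
\end{equation}
We claim that for large $N$,
\begin{equation}\label{pos}
u_g(m,z)\ge B(z)/2>0\quad\text{on }S\cap\{\eps\le z\le1-\eps\}.
\end{equation}

By \eqref{taylor}, $u_g=\sum_j(2m^2)^jB^{(j)}(z)/(2j)!$. Put
$\Lambda=\ell\Psi'(z)\asymp\ell$ and write $B(z+y)=B(z)e^{\Lambda y}D(y)$. Then
$D(y/\sqrt\ell)-e^{\Psi''(z)y^2/2}\to0$, locally uniformly in $y\in\C$ and
uniformly in $z\in[\eps,1-\eps]$. Cauchy's estimate on $|y|=\ell^{-1/2}$ gives
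$|B^{(j)}(z)|\le B(z)\,j!\,\ell^{j/2}e^{K\sqrt\ell}$. As $j!/(2j)!\le j^{-j}$,
the terms with $j>K_0\sqrt\ell$ have total modulus at most $B(z)/2$ if $K_0$ is
a large constant. For $1\le j\le K_0\sqrt\ell$, Cauchy's formula on
$|y|=j/\Lambda$ gives
\[
\frac{B^{(j)}(z)}{\Lambda^jB(z)}
=\frac{j!}{2\pi j^j}\int_{-\pi}^\pi e^{je^{i\theta}-ij\theta}
D(je^{i\theta}/\Lambda)\dd\theta=D(j/\Lambda)+O(\sqrt{j/\ell}).
\]
Here we used $D(je^{i\theta}/\Lambda)-D(j/\Lambda)=O(j|\theta|/\sqrt\ell)$,
$\int_{-\pi}^\pi|\theta|e^{j\cos\theta}\dd\theta=O(e^j/j)$, and Stirling's
formula. The numbers $D(j/\Lambda)$ are positive and bounded away from zero. So
these terms are nonnegative for large $N$, and \eqref{pos} follows.

By \eqref{ug} and \eqref{trunc}, $|\int\eta g\dd\mu|\le N^{-1/2+o(1)}$, because
$z\le0$ on $\supp\phi_0$. Also $\|(\eta g)'\|_{L^2(\mu)}\le N^{o(1)}$ and
$\|(\eta g)''\|_\infty\le N^{1/2+o(1)}$. Hence \eqref{W} gives
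$\int u_{\eta g}\dd\phi\le N^{-1/2+o(1)}$. Split this integral at $z=\eps$ and
$z=1-\eps$. By \eqref{trunc}--\eqref{pos},
\[
\frac12\int_{\{\eps\le z\le1-\eps\}}B\dd\phi\le
N^{-V(\eps)/2+o(1)}+N^{\eps+o(1)}\int\cE\dd\phi .
\]
On this range $B\ge cN^{-V/2}$, and for $z<\eps$ we have
$N^{-V(z)/2}\le N^{-V(\eps)/2}$. Since $V(\eps)\to1$ as $\eps\downarrow0$, the
second bound follows.
\end{proof}

After a small correction, a packet outside $\Omega$ is almost orthogonal to
every admissible mixture.

\begin{lemma}\label{outside}
Let $\cK$ be a compact subset of $\Pi_b\setminus(\overline\Omega\cup\R)$. For
$\beta\in\sqrt L\,\cK$ there are $C^2$ functions $k_\beta$, supported in
$\supp\eta$ and depending continuously on $\beta$, such that

(i) $|k_\beta^{(j)}-\beta^jg_\beta\one_I|\le N^{-c}e^{x^2/4}$ for $j=1,2$;

(ii) $|\int k_\beta\dd\nu_\phi|\le N^{-1/2-c}$ for every admissible $\phi$.
\end{lemma}

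\begin{proof}
The Cauchy data of $g_\beta$ are $(P,\beta P)$, where
$P(z)=e^{(\beta^2z-|\beta|^2)/2}$. By \eqref{out}, for each $r<1$ close to $1$
we have $|P/B|\le N^{-c(r)}$ on $|z|=r$. In the annulus $a<|z|<1+\delta_0$,
split the Laurent series as $P/B=Q_++Q_-$, where $Q_-$ contains the negative
powers. By Cauchy's formula, $|Q_-|\le N^{-c}$ for $|z|\ge1$. Likewise
$|Q_+|\le N^{-c}$ on each compact subset of $\D$, with $c$ depending on that
set.

The function $R=P-BQ_+$ is holomorphic on $|z|<1+\delta_0$ and equals $BQ_-$ in
the annulus. On $|z|=1+\delta$ we have $|B|\le KN^{K\delta}$. For a small fixed
$\delta$, the maximum principle gives $|R|\le N^{-c}$ on $|z|\le1+\delta$. By
Lemma \ref{heat}(iii), $r_\beta=\cH[R,\beta R]$ and its first two derivatives
are bounded by $N^{-c}e^{x^2/4}$. Set
\[
k_\beta=\eta\,(g_\beta-r_\beta).
\]
Then (i) follows from \eqref{offI}. By Lemma \ref{mass}, (ii) follows if for
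some $\eps>0$ we show that, on $S$,
\begin{equation}\label{goal}
|u_{k_\beta}|\le N^{-c}\big(N^{-V(z)/2}\one_{\{z\le1-\eps\}}+\cE(z)\big).
\end{equation}
For small $\eps$ and $z\ge1-\eps$, \eqref{trunc} gives
$|u_{\eta r_\beta}|\le N^{-c}\cE$. There remain three cases.

\emph{Case $|z-1|\le\eps$.} By \eqref{packets},
$|u_{g_\beta}|\le e^{-(\im\beta)^2}N^{K\eps+o(1)}$, and $(\im\beta)^2\ge cL$
because $\cK$ misses $\R$. By \eqref{offI}, $|u_{(1-\eta)g_\beta}|\le N^{-c}$
for small $\eps$. These constants do not depend on $\eps$. So we can fix $\eps$
small enough that $|u_{\eta g_\beta}|\le N^{-c}\cE$.

\emph{Case $z>1+\eps$.} Splitting the integral along $I$ and using
\eqref{offI}, we get $|u_{\eta g_\beta}|\le N^{o(1)}\cE^{2b^2}+N^{-c}\cE$. This
suffices, since $2b^2<1$ and $\cE\ge N^c$.

\emph{Case $z<1-\eps$.} The Cauchy data of $g_\beta-r_\beta$ are
$(BQ_+,\beta BQ_+)$. As in \eqref{ug}, this gives
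$|u_{g_\beta-r_\beta}|\le N^{-c-V(z)/2}$. Off $I$ we have
$|g_\beta-r_\beta|\le N^{-c}e^{x^2/4}$. By \eqref{trunc}, the cutoff adds at
most $N^{-c}\cE$. This proves \eqref{goal}.
\end{proof}

Let $\chi\ne0$ be a symbol supported in
$\Pi_b\setminus(\overline\Omega\cup\R)$. By Lemma \ref{noise},
\[
\|T\zeta\|^2\le\langle T\zeta,\zeta\rangle=q+o_P(1),\qquad
q=\frac1\pi\int\frac{\chi(\alpha)}{|\alpha|^2}\dd^2\alpha .
\]
We use the test function
\[
g=\re\,\frac1\pi\int\chi(\beta/\sqrt L)\,\langle w^{-1}\zeta,e_\beta\rangle\,
\frac{k_\beta}\beta\dd^2\beta .
\]
By Lemma \ref{outside}(i), and since $b^2<\frac12$,
\[
g'\sqrt f=\one_I\,wTw^{-1}\zeta+O(N^{-c})\one_{\supp\eta},\qquad
\|g''\|_\infty\le N^{1/2-c}.
\]
Together with \eqref{commute}, this gives
\[
\|g'\|_{L^2(\mu_N)}\le\|g'\|_{L^2(\mu)}+\|g''\|_\infty W_2(\mu_N,\mu)
\le\sqrt q+o_P(1).
\]
The mean of $\sqrt N|F_N-F|/\sqrt f$ is bounded uniformly in $x$. Therefore
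\[
\sqrt N\int g\dd(\mu-\mu_N)=\sqrt N\int g'(F_N-F)\dd x=q+o_P(1).
\]
By Lemma \ref{outside}(ii), $\sqrt N\int g\dd(\hat\nu_N-\mu)=o(1)$. Now
\eqref{W}, with $\nu=\mu_N$ and $\nu'=\hat\nu_N$, yields
\[
q\le(\sqrt q+o_P(1))\sqrt{N\tau(\mu_N)}+o_P(1).
\]
Hence $N\tau(\mu_N)\ge q-o_P(1)$. By a suitable choice of $b$ and $\chi$, the
number $q$ is arbitrarily close to the integral \eqref{area}. This completes
the proof of Theorem \ref{th-dist}.\qed

\subsection{Proof of Theorem \ref{th-step}}\label{sec-step}

Let $\Gamma$ be the Green function of $\C\setminus[-a,0]$. For $r>0$,
\[
\Gamma(r)=\arccosh(1+2r/a)=\int_0^r\frac{\mathrm dz}{\sqrt{z(z+a)}} .
\]
Up to a constant, $\Gamma$ is the logarithmic potential of a measure on
$[-a,0]$. So its maximum on $|y|=r$ is attained only at $y=r$. Put
$\Gamma_1=\Gamma(1)=1/(2t_*)$.

\medskip\noindent
\emph{Proof of (i).} Let $g\in\R[x]_{2n}$ with $\|u_g\|_\rho\le1$. Then $u_g$
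has degree at most $n$ in $z$. We argue as in Lemma \ref{inside}, with the
Bernstein--Walsh inequality in place of the two-constants theorem. Fix
$\eps>0$. The function $[u_g](m_0,\cdot)$ is $O(1)$ on a real neighborhood of
$z_0$, hence $O(e^{\eps n})$ on a complex one. By \eqref{side2},
$[u_g](0,\cdot)=O(e^{\eps n})$ on $[-a+\delta,-\delta]$. For small $\delta$ it
is therefore $O(e^{n(\Gamma_1+2\eps)})$ on $\overline\D$. The Hermite expansion
in Lemma \ref{heat}(iii) then gives $\|g\|_\gamma\le e^{n\Gamma_1+o(n)}$.

By H\"older's inequality and Gaussian hypercontractivity, for every $p>2$,
\[
\|g\|_{L^2(\mu)}\le K_p\|g\|_{L^p(\gamma)}\le K_p(p-1)^n\|g\|_\gamma .
\]
Since $t\Gamma_1<\frac12$, we conclude that
$\|g\|_{L^2(\mu)}\le N^{1/2-c}\|u_g\|_\rho$ for all $g\in\R[x]_{2n}$.

Expanding $g$ in the orthonormal polynomials of $\mu$ gives
$|\int g\dd(\mu_N-\mu)|\le N^{-1/2}Z\|g\|_{L^2(\mu)}$, where $Z$ does not
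depend on $g$ and $\E Z^2\le2n$. So with high probability
\[
\Big|\int g\dd(\mu_N-\mu)\Big|\le\|u_g\|_\rho\qquad\text{for all }g\in\R[x]_{2n}.
\]
By the Hahn--Banach theorem, $\int g\dd(\mu_N-\mu)=\int u_gh\dd\rho$ on
$\R[x]_{2n}$ for some $h$ with $|h|\le1$. Then $\phi=(1+h)\rho$ is a
probability measure on $S$, and $\nu_\phi$ has the required moments. Together
with the diagonal coupling of $\mu_N$, it is feasible in \eqref{relax} with
value zero.

\medskip\noindent
\emph{Proof of (ii).} In this part we replace $a$ by a slightly larger number,
still denoted by $a$, and we change $\Gamma$ and $t_*$ accordingly. We can keep
$t>t_*$, and now $z+a>0$ on $S$. Let $\Ch_k$ be the Chebyshev polynomial of
degree $k$, and put
\[
P_k(z)=\Ch_k(1+2z/a),\qquad q_k=\cH[P_k,0]\in\R[x]_{2k}.
\]

\emph{Step 1: a certificate.} We show that there is $K$ such that
\begin{equation}\label{cert}
n\ge k+K,\quad\tau_n(\mu_N)=0\quad\Longrightarrow\quad
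\int q_k\dd\mu_N\ge-e^{Kk^{2/3}} .
\end{equation}
By \eqref{taylor}, $u_{q_k}=\sum_{j\le k}(2m^2)^jP_k^{(j)}(z)/(2j)!$. Recall
that $|\Ch_k^{(j)}|\le\Ch_k^{(j)}(1)\le k^{2j}/j!$ on $[-1,1]$, and that
$\Ch_k^{(j)}\ge0$ on $[1,\infty)$. So $P_k^{(j)}+P_k^{(j)}(0)$ is nonnegative
on $[-a,\infty)$. It therefore equals $s_0+(z+a)s_1$, where $s_0,s_1$ are sums
of squares of degree at most $k-j$ in $z$.

Let $|m|<M$ on $S$. Then $M^{2j}-m^{2j}$ is $M^2-m^2$ times a sum of squares.
The polynomials $z+a$ and $M^2-m^2$ are strictly positive on $S$. By Putinar's
theorem \cite{Putinar}, each is a combination of the $v_j$ with fixed
sum-of-squares coefficients. Hence, if $n\ge k+K$, every $\phi$ feasible in
\eqref{relax} satisfies
\[
\phi(u_{q_k})\ge-\sum_j\frac{(2M^2)^j}{(2j)!}P_k^{(j)}(0)
\ge-\sum_j\frac{(Kk^2)^j}{(2j)!\,j!}\ge-e^{Kk^{2/3}} .
\]
The same sum bounds $|u_{q_k}|$ on $S\cap\{z\le0\}$, so
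\begin{equation}\label{mean}
\Big|\int q_k\dd\mu\Big|\le e^{Kk^{2/3}} .
\end{equation}

Now let $(\lambda,\phi)$ be feasible with $\lambda((x-y)^2)=0$. If
$\lambda(p^2)=0$, the Cauchy--Schwarz inequality gives $\lambda(ph)=0$ for
$\deg h\le n$. If also $\deg p\le n-2$, it follows that
$\lambda((xp)^2)=\lambda((yp)^2)=0$. By induction from $p=x-y$, the functional
$\lambda$ vanishes on all multiples of $x-y$ of degree at most $2n-1$. Thus
$\int q_k\dd\mu_N=\lambda(q_k(x))=\lambda(q_k(y))=\phi(u_{q_k})$, which proves
\eqref{cert}.

\emph{Step 2: localization of $q_k$.} Define $\alpha_0>0$ by
$\alpha_0^2=2\Gamma'(1)=2/\sqrt{1+a}$. The integral formula for $\Gamma$ shows
that
\begin{equation}\label{alpha0}
\alpha_0^2<\Gamma_1 .
\end{equation}
We have $|P_k|\le e^{k\Gamma}$. For $\beta=\sqrt k\,\alpha$ and any fixed
$r>0$, \eqref{packets} and \eqref{side} bound $|\int q_kg_\beta\dd\gamma|$ by
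$K_r(1+|\beta|)^3e^{k\Theta_r(\alpha)}$, where
\[
\Theta_r(\alpha)=\max_{|y|=r}\Big\{\tfrac12(\re\alpha^2/y)_+
-\tfrac12|\alpha|^2+\Gamma(y)\Big\}
\le\tfrac12|\alpha|^2\Big(\frac1r-1\Big)+\Gamma(r).
\]
Thus $\Theta_1\le\Gamma_1$, with strict inequality for $\alpha\notin\R$. If
$\alpha$ is real and $\alpha\ne\pm\alpha_0$, then $\Theta_r(\alpha)<\Gamma_1$
for some $r$ near $1$. For large $\alpha$ we use
$\Theta_2(\alpha)\le\Gamma(2)-|\alpha|^2/4$.

Fix $\delta>0$, and write
$q_k\sqrt\gamma=\frac1\pi\int\langle q_k\sqrt\gamma,e_\beta\rangle
e_\beta\dd^2\beta$. We have $\|(1+w)e_\beta\|\le Ke^{K|\beta|}$. By the bounds
above and compactness, the points $\alpha$ at distance at least $\delta$ from
$\pm\alpha_0$ contribute at most $e^{k(\Gamma_1-c)}$ to the norm of
$(1+w)q_k\sqrt\gamma$. For the other points, the coefficient is at most
$e^{k\Gamma_1+o(k)}$, and $(1+w)e_\beta$ has norm at most $e^{-ck}$ outside
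\[
U_k=\big\{x:\big||x|-2\alpha_0\sqrt k\big|\le3\delta\sqrt k\big\}.
\]
Consequently, for large $k$,
\begin{equation}\label{loc}
\int_{\R\setminus U_k}q_k^2\dd(\gamma+\mu)\le e^{2k(\Gamma_1-c)} .
\end{equation}
Some coefficient of $P_k$ is at least $P_k(1)/(k+1)$, so
$\|q_k\|_\gamma\ge e^{k\Gamma_1-o(k)}$. On $U_k$ we have $w=e^{o(k)}$. Hence
\eqref{loc} and Lemma \ref{heat}(iii), on the disc of radius $1+1/k$, give
\begin{equation}\label{size}
d_k:=\|q_k\|_{L^2(\mu)}\ge e^{k\Gamma_1-o(k)},\qquad
|q_k|\le d_k\,e^{k(\alpha_0^2+O(\delta))}\ \text{ on }U_k .
\end{equation}

\emph{Step 3: conclusion.} Fix an integer $J$. By \eqref{alpha0} we can choose
$t_*<t_1<\cdots<t_J<t$ with $t_J\alpha_0^2<\frac12$. Let
$k_i=\lfloor t_iL\rfloor$. If $\delta$ is small, the sets $U_{k_i}$ are
disjoint, and $|q_{k_i}|/d_{k_i}\le N^{1/2-c}$ on $U_{k_i}$. Also
$d_{k_i}\ge N^{1/2+c}$, because $t_i>t_*$.

By \eqref{mean}, \eqref{loc} and \eqref{size}, the functions $q_{k_i}/d_{k_i}$
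have mean $o(N^{-1/2})$ under $\mu$, are asymptotically orthonormal in
$L^2(\mu)$, and satisfy Lindeberg's condition. So the variables
$\sqrt N\,d_{k_i}^{-1}\int q_{k_i}\dd\mu_N$, $i\le J$, converge jointly in law
to independent standard Gaussians. If $\tau_n(\mu_N)=0$, then by \eqref{cert}
they are all at least $-N^{-c}$. Therefore
\[
\limsup_{N\to\infty}\;\mathbb P\big(\tau_n(\mu_N)=0\big)\le2^{-J},
\]
and $J$ is arbitrary. A mixture matching the moments up to degree $2n$ would
give $\tau_n(\mu_N)=0$, so (ii) follows. The last assertion of the theorem
holds because $\tau_n$ is nondecreasing in $n$.\qed

\end{document}
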